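\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Speed Limit of Discrete-time Rigid Body Pose Estimation\\
based on the Lagrange-d'Alembert Principle}
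\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a rigid body may turn before the discrete-time
variational pose estimator of Bhatt, Sukumar and Sanyal loses track of it.
For inertia gain $m$ and dissipation gain $l<m$, the limit is
$\theta_*=\arccos\frac{m-l}{m+l}$ radians per sample. At or above this rate,
a uniform spin destabilizes the estimator for every choice of the remaining
gains and of the step size, and an attitude error of $180^\circ$ can become
exponentially stable. Under any smaller bound on the rotation per sample,
with bounded position and translational velocity and a small step size, the
estimator converges from almost every initial error in any prescribed
compact set. The axis and rate of rotation may change arbitrarily at each
sample. For the attitude part of the estimator with $l\le m/9$, we find the
exact boundary between gain and rate of turn. The linear stability threshold
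of an axisymmetric uniform spin is also the threshold for almost global
convergence under all motions. The proofs use the exact error kinematics and
a new discrete-time Lyapunov function.
\end{abstract}

\section{Introduction}

A pose estimator for a spacecraft or an aerial vehicle runs on sampled data,
and the vehicle keeps moving between samples. Its designer needs to know for
which motions the sampled estimator converges. Rotations performed during a
sampling interval do not commute with the corrections applied in that
interval. The effect of noncommutativity on accuracy is classical in
strapdown navigation \cite{bortz}. Here we are concerned with its effect on
stability.

Variational estimators treat Wahba's cost function \cite{wahba} as a
potential energy and dissipate the energy of the estimation error. They were
introduced in continuous time for attitude in \cite{izadi14} and for pose in
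\cite{izadi16}. Bhatt, Sukumar and Sanyal \cite{source} derived a pose
estimator directly in discrete time, following their attitude estimator
\cite{attitude}. Both papers assert almost global asymptotic stability, with
no condition on the motion of the body. Their Lyapunov calculations combine
two noncommuting exponentials into one and then truncate it at first order.
The authors caution that the truncation may matter for large steps. Exact
discrete-time convergence results are available for other designs, notably
the invariant observer of Barrau and Bonnabel \cite{barrau}, whose error
evolves independently of the motion. The estimators of
\cite{source,attitude} do not have that property. We know of no earlier
analysis of their exact error dynamics.

In this paper, we ask how fast the body may turn. Let $\theta$ bound the
angle turned per sample, let $h$ be the step size, and let $m$, $l$, $k_p$
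be the gains of \cite{source}. We show that the critical angle is
$\theta_*=2\arctan\sqrt{l/m}$. For the gains and step size used in
\cite{source}, this is about eight revolutions per second, less than one
sixth of the aliasing rate. For $l\le m/9$ we prove more. The attitude
estimator converges almost globally under every such motion if
\begin{equation}\label{eq:intro}
\frac{h^2k_p\lambda_K}{4l}\,\frac{\tan(\theta/2)}{\theta/2}
+\sqrt{\frac ml}\,\tan\frac\theta2<1 ,
\end{equation}
where $\lambda_K$ is the sum of the two largest eigenvalues of Wahba's
weight matrix. The condition is also necessary when the two smallest
eigenvalues are equal. It remains sufficient for the full implicit pose
estimator when the translational gain and the translation per step are
small, on a domain that contains all attitude errors.

The value of $\theta_*$ has a simple explanation. Under uniform spin, the
exponential update turns the correction through $\theta/2$. The velocity
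error is stored in the body frame, which turns the correction through a
further $\arctan(\frac ml\tan\frac\theta2)$. These angles add up to a right
angle at $\theta_*$. The mechanism resembles the destabilization of
gyroscopic systems by circulatory forces \cite{kirillov}. The main work is
to show that neither irregular motions nor large attitude errors do worse.
Our Lyapunov function draws on passivity for slowly varying inputs
\cite{iwasaki} and on the use of quadratic gradient inequalities for
momentum methods \cite{lessard}. The undesired equilibria are excluded by a
cone argument, since the non-autonomous center-stable theorem of
\cite{musat} requires a common invariant splitting that is not available
here.

Section~\ref{sec:2} recalls the estimator. Section~\ref{sec:3} gives its
exact error kinematics, and Section~\ref{sec:4} proves a dissipation
inequality. The stability and instability theorems are in
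Section~\ref{sec:5}. Section~\ref{sec:6} evaluates the limit for the gains
of \cite{source}, and Section~\ref{sec:7} concludes.

\section{Notation and Problem Formulation}\label{sec:2}

\subsection{Notation and Preliminaries}

We write $x^\times y=x\times y$, denote the inverse of $(\cdot)^\times$ by
$\vex$, and put $\sinc a=(\sin a)/a$. The symbol $\Delta$ is the forward
difference.

Let $A\in\bR^3$ with $|A|<\pi$, and put $a=|A|/2$. The components of $u$
along and normal to $A$ are $u_\parallel$ and $u_\perp$, with an arbitrary
axis if $A=0$. The matrices $\sC$ and $\Sigma$ act as the identity on the
axis, and as $\cos a$ and $\sinc a$, respectively, on the normal plane. Let
$\bt$ be the vector of length $\tan a$ in the direction of $A$, and set
\[
\sS=\sC\bt^\times,\qquad E=\exp(A^\times/2)=\sC+\sS,\qquad F=E^2 .
\]
These matrices commute, and $\sC^2+\sS\sS\T=I$.

\subsection{The discrete-time variational pose estimator}

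As in \cite{source}, the attitude $R_i$, position $b_i$ and body velocities
$\Omega_i,\nu_i$ satisfy
\begin{equation}\label{eq:kin}
R_{i+1}=R_i\exp(A_i^\times),\quad A_i=\tfrac h2(\Omega_i+\Omega_{i+1}),\quad
b_{i+1}=b_i+\tfrac h2R_{i+1}(\nu_i+\nu_{i+1}).
\end{equation}
The sensors give the velocities, the vectors $R_i\T d_j$ for known
directions $d_j$, and $\bar a_i=R_i\T(\bar p-b_i)$, where $\bar p$ is the
centroid of the beacons. Wahba's weight matrix $K$ is a positively weighted
sum of the matrices $d_jd_j\T$.

\begin{assumption}
The measurements are free of noise, $K$ and $\bar p$ are constant, and $K$
has rank at least two. The gains satisfy $0<l<m$ and $k_p,\kappa>0$.
\end{assumption}

This assumption holds throughout. The estimates $\hat R_i,\hat b_i$ obey
\eqref{eq:kin} with velocities $\Omega_i-\omega_i$ and $\nu_i-v_i$. With
$y_i=\bar p-\hat R_i\bar a_i-\hat b_i$ and $Y_i=y_i+y_{i+1}$, the estimator
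of \cite{source} is
\begin{equation}\label{eq:filter}
\begin{aligned}
(m+l)\omega_{i+1}&=(m-l)\omega_i
+hk_p\vex(R_i\T K\hat R_i-\hat R_i\T KR_i)
-h\kappa\,\bar a_i\times\hat R_i\T Y_i,\\
(m+l)v_{i+1}&=(m-l)v_i-h\kappa\,\hat R_{i+1}\T Y_i .
\end{aligned}
\end{equation}
These equations are implicit. If $\bar a_i\equiv0$, the equations for
$(\hat R_i,\omega_i)$ close and are those of \cite{attitude}. We call them
the \emph{attitude estimator}.

We use the scaled gains
\[
k=\sqrt{\frac lm},\quad \beta=\frac{m-l}{m+l},\quad P=1+\beta,\quad
\delta=\frac{h^2\kappa}{4m},\quad \tilde K=\frac{h^2k_p}{4m}K ,
\]
so that $\beta+Pk^2=1$. Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be the
eigenvalues of $\tilde K$, and define
\[
\gamma=\lambda_1+\lambda_2,\qquad
\theta_*=\arccos\beta=2\arctan k,\qquad
\gamma_*(\theta)=k\Big(k-\tan\frac\theta2\Big)\frac{\theta/2}{\tan(\theta/2)} .
\]
Condition \eqref{eq:intro} reads $\gamma<\gamma_*(\theta)$.

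The attitude error is $Q_i=R_i\hat R_i\T$. The pair $(Q_i,y_i)$ parametrizes
the pose error in $\SE$, and equals $(I,0)$ exactly when the estimate is
correct. Put
\[
U(Q)=\tr\big(\tilde K(I-Q)\big),\qquad G(Q)=\vex(Q\tilde K-\tilde KQ\T).
\]
The derivative of $U(\exp(\sigma x^\times)Q)$ at $\sigma=0$ is
$G(Q)\cdot x$. At a critical point the Hessian is
$H=\tr(Q\tilde K)I-Q\tilde K$. In unit quaternions, $U$ is a quadratic form
on the sphere whose smallest eigenvalue is zero and simple. Thus $I$ is a
nondegenerate minimum, and $H$ has a negative eigenvalue at every other
critical point. Also $U$ is Morse-Bott, so $|U-U(Q^\dagger)|=O(|G|^2)$ near
each critical point $Q^\dagger$.

\section{Exact Discrete-time Error Kinematics}\label{sec:3}

Let $p_i=\frac h2\omega_i$, $r_i=\frac h2v_i$, $u_i=p_i+p_{i+1}$ and
$s_i=r_i+r_{i+1}$. Put $F_i=\exp(A_i^\times)$ and
$\hat F_i=\exp((A_i-u_i)^\times)$. The scaled force and torques are
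\[
f_i=\delta\hat R_{i+1}\T Y_i,\qquad g_i=R_i\T G(Q_i),\qquad
o_i=\bar a_i\times\hat F_if_i,\qquad n_i=g_i+o_i .
\]
Since $\bar a_{i+1}=F_i\T\bar a_i-\frac h2(\nu_i+\nu_{i+1})$, equations
\eqref{eq:kin} and \eqref{eq:filter} give
\begin{equation}\label{eq:err}
\begin{aligned}
p_{i+1}&=\beta p_i-Pn_i,&\quad Q_{i+1}&=R_iF_i\hat F_i\T R_i\T Q_i,\\
r_{i+1}&=\beta r_i-Pf_i,&\quad
y_{i+1}&=y_i+\hat R_i(I-\hat F_iF_i\T)\bar a_i+\hat R_{i+1}s_i .
\end{aligned}
\end{equation}
It follows that
\begin{equation}\label{eq:un}
u_i=P(p_i-n_i),\quad u_{i+1}=\beta u_i-P(n_i+n_{i+1}),\quad
\Delta|p_i|^2=-k^2|u_i|^2-2n_i\cdot u_i ,
\end{equation}
and the same identities hold with $(r,s,f)$ in place of $(p,u,n)$.

The analysis in \cite{source} replaces $F_i\hat F_i\T$ by
$I+u_i^\times$. The next lemma shows that its linear part is in fact
$I+(E\Sigma u_i)^\times$, and bounds the remainder.

\begin{lemma}\label{lem:w}
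Let $|A|<\pi$ and $|u|\le2$. Then $F\exp((u-A)^\times)=\exp((Ew)^\times)$
for a vector $w$ such that $w_\perp$ is a positive multiple of $u_\perp$.
With $\varepsilon=w-\Sigma u$,
\begin{gather*}
(1-\tfrac25a^2)|u|^2\le|w|^2\le|u|^2,\qquad
|\varepsilon|\le\Big(\frac a5+\frac{a^2}{15}+\frac{a^3}{75}\Big)|u|^2,\\
\varepsilon\cdot\sC^{-1}u\le\frac{a^2|u|^2}{\cos a}
\Big(\frac{13}{90}a|u_\parallel|+\frac{|u|^2}{240}\Big).
\end{gather*}
\end{lemma}

\begin{proof}
Choose axes with $A=(2a,0,0)$ and $u=2(x_1,x_2,0)$, and put
$\upsilon=|u|/2$. Let
$\psi(\ell)=\int_0^1\sigma^2\sinc(\sigma\ell)\,d\sigma$, so that
$\sinc'\ell=-\ell\psi(\ell)$. On $[0,\pi]$ we have $0<\psi\le\frac13$ and
$|\psi(\ell)-\psi(\ell')|\le|\ell^2-\ell'^2|/30$. Write
$\ell_\sigma=|(x_1-\sigma,x_2)|$ and $\psi_\sigma=\psi(\ell_\sigma)$.

The rotation $E\exp((u-A)^\times)E$ has quaternion $z(a)$, where
\[
z(\sigma)=e^{\mathbf i\sigma}\big(\cos\ell_\sigma
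+\mathbf i(x_1-\sigma)\sinc\ell_\sigma\big)+\mathbf j\,x_2\sinc\ell_\sigma .
\]
Differentiation gives
$z'(\sigma)=\psi_\sigma x_2\big(-x_2\mathbf ie^{\mathbf i\sigma}
+(x_1-\sigma)\mathbf j\big)$. Write $z(a)=\exp(w/2)$ and $\phi=|w|/2\le\pi$.
With all integrals taken over $0\le\sigma\le a$,
\begin{equation}\label{eq:quat}
\begin{aligned}
\cos\phi&=\cos\upsilon+x_2^2\textstyle\int\psi_\sigma\sin\sigma,\\
\tfrac12w_1\sinc\phi&=x_1\sinc\upsilon-x_2^2\textstyle\int\psi_\sigma\cos\sigma,\\
\tfrac12w_2\sinc\phi&=x_2\sinc\ell_a
=x_2\sinc\upsilon+x_2\textstyle\int\psi_\sigma(x_1-\sigma).
\end{aligned}
\end{equation}
The last line proves the claim about $w_\perp$. The first gives
$\phi\le\upsilon$ and $\cos\phi-\cos\upsilon\le a^2\upsilon^2/6$. Since
$\sinc\ge\frac56$ on $[0,1]$, we obtain
$\upsilon^2-\phi^2\le\frac25a^2\upsilon^2$ and
$0\le\sinc\phi-\sinc\upsilon\le a^2\upsilon^2/15$.

Next, $\sinc a=1-\int\sigma\psi(\sigma)$, and
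\begin{equation}\label{eq:psi}
\int\sigma|\psi_\sigma-\psi(\sigma)|\le\frac{a^2\upsilon^2}{60}+\frac{a^3|x_1|}{45},
\qquad (1-\sinc\phi)\int\sigma\psi(\sigma)\le\frac{a^2\upsilon^2}{36}.
\end{equation}
Subtracting $\Sigma u$ in \eqref{eq:quat} therefore yields
\[
\frac5{12}|\varepsilon_1|\le\frac a3x_2^2+\frac{a^2\upsilon^2|x_1|}{15},\qquad
\frac5{12}|\varepsilon_2|\le\Big(\frac a3+\frac{a^3}{45}\Big)|x_1x_2|
+\frac{a^2\upsilon^2|x_2|}9 ,
\]
which gives the bound on $|\varepsilon|$. Finally, with $c=\cos a$,
\[
\frac{\sinc\phi}4\,w\cdot\sC^{-1}u
=\Big(x_1^2+\frac{x_2^2}c\Big)\sinc\upsilon
+x_1x_2^2\int\psi_\sigma\Big(\frac1c-\cos\sigma\Big)
-\frac{x_2^2}c\int\sigma\psi_\sigma .
\]
Divide by $\sinc\phi\in[\sinc\upsilon,1]$, and use
$\int(1/c-\cos\sigma)\le2a^3/(3c)$ and \eqref{eq:psi}. This gives
$\frac14\varepsilon\cdot\sC^{-1}u\le
(x_2^2/c)\big(\frac{13}{45}a^3|x_1|+\frac1{60}a^2\upsilon^2\big)$, which
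implies the last claim.
\end{proof}

We also need bounds on Wahba's cost over a finite step. The quantity
$\Lambda$ below measures how far the step is from seeing the largest
possible stiffness. It controls all the nonlinear terms.

\begin{lemma}\label{lem:U}
Let $Q'=\exp(w^\times)Q$ with $|w|\le2$, and let $\hat\gamma\ge\gamma$. Put
\[
M_G=G(Q)+G(Q'),\quad e=G(Q')-G(Q),\quad
\zeta=\hat\gamma w-e,\quad \Lambda=w\cdot\zeta .
\]
Then $|G|\le\gamma$, $|G|^2\le2\gamma U$, $|e|\le\gamma|w|$, and
\begin{gather*}
|\zeta|^2\le2\hat\gamma\Lambda,\qquad
(|M_G|^2+|\zeta|^2)|w|^2\le16\hat\gamma\Lambda,\\
|2U(Q')-2U(Q)-M_G\cdot w|\le\tfrac58\Lambda .
\end{gather*}
\end{lemma}

\begin{proof}
Take the third axis along $w$. Let $\phi=|w|/2$ and
$B=\exp(w^\times/2)Q\tilde K$, and put
\[
B_+=B_{11}+B_{22},\quad B_-=B_{21}-B_{12},\quad
\mathbf b_1=(B_{32},-B_{31}),\quad \mathbf b_2=(-B_{23},B_{13}).
\]
The matrix $\cof B-\lambda_3B$ is a rotation times
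$\cof\tilde K-\lambda_3\tilde K$, so its operator norm is
$\lambda_1\lambda_2-\lambda_3^2$. Using
$-B_{33}^2\le\lambda_3^2-2\lambda_3B_{33}$, we find
\begin{equation}\label{eq:ball}
B_+^2+B_-^2+|\mathbf b_1|^2+|\mathbf b_2|^2
=\tr\tilde K^2-B_{33}^2+2(\cof B)_{33}\le\gamma^2 .
\end{equation}
At angle $\sigma\in[-\phi,\phi]$ from the midpoint of the step, the
component of $G$ along $w$ is $B_-\cos\sigma+B_+\sin\sigma$. Its normal
component is $\mathbf b_1+e^{\mathrm i\sigma}\mathbf b_2$ in complex
notation. Hence $|e|\le\gamma|w|$, and $|G|\le\gamma$ because the direction
of $w$ is arbitrary. The bound on $e$ gives $|\zeta|^2\le2\hat\gamma\Lambda$.
Applied along $w=-G/\gamma$, together with $U\ge0$, it gives
$|G|^2\le2\gamma U$.

Let $\Xi=\Lambda/|w|^2=\hat\gamma-B_+\sinc\phi$. Then
$B_+^2\ge(\hat\gamma-\Xi)^2$, and
\begin{align*}
|M_G|^2+|\zeta|^2&=4B_-^2\cos^2\phi+4|\mathbf b_1|^2+4|\mathbf b_2|^2
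+8\,\mathbf b_1\cdot\mathbf b_2\cos\phi+\Xi^2|w|^2\\
&\le8(\hat\gamma^2-B_+^2)+4\Xi^2\le16\hat\gamma\Xi .
\end{align*}
The last assertion reads
$|B_-|(\sin\phi-\phi\cos\phi)\le\frac58\phi(\hat\gamma\phi-B_+\sin\phi)$.
By \eqref{eq:ball} and Cauchy-Schwarz, it follows from
$(\sin\phi-\phi\cos\phi)^2\le\frac{25}{64}\phi^2(\phi^2-\sin^2\phi)$. This
holds for $\phi\le1$, since the left side is at most $\phi^6/9$ and
$\phi^2-\sin^2\phi\ge\frac{13}{45}\phi^4$.
\end{proof}

\section{Discrete-time dissipation inequality}\label{sec:4}

We replace the kinetic energy $|p|^2$ by a form that also involves the
torque:
\[
\cT(p,n)=|p|^2-\mu|p-n|^2+\mu_1|n|^2,\qquad \mu=\frac{\tan(\theta/2)}{2k}.
\]
For $0<\theta<\theta_*$ we have $0<\mu<\frac12$. In the following statement,
the vector $o$ stands for the torque of the translational potential, held
fixed in the inertial frame during one step.

\begin{proposition}\label{prop}
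Let $0<\theta<\theta_*$. There are $p_*>0$ with $\theta+2p_*<3$,
$\gamma_0\in(0,\min\{k^2p_*,\frac19\})$, $\rho\ge\frac12$,
$\mu_1\in[\mu,2\mu]$ and $c_0,c_1>0$ with the following property. Suppose
$\gamma\le\gamma_0$ and $|A|\le\theta$. Given $R,Q\in\SO$ and $p,o\in\bR^3$,
put
\[
n=R\T G(Q)+o,\qquad p'=\beta p-Pn,\qquad u=p+p',
\]
and assume $|u|\le2p_*$. With $w$ from Lemma~\ref{lem:w}, put
$Q'=\exp((REw)^\times)Q$ and $n'=F\T(R\T G(Q')+o)$. Then
\begin{multline}\label{eq:diss}
2\rho\big(U(Q')-U(Q)+o\cdot Ew\big)+\cT(p',n')-\cT(p,n)\\
\le-c_0(|u|^2+|n|^2)+c_1|o|^2|u|^2 .
\end{multline}
If $l\le m/9$, one may take $p_*=1$ and any
$\gamma_0\in(0,\gamma_*(\theta))$. The constants depend only on $k$,
$\theta$ and $\gamma_0$.
\end{proposition}

\begin{proof}
Write $\gamma_*=\gamma_*(\theta)$ and
\[
\bar t=\tan\frac\theta2=2\mu k,\quad \bar\tau=\frac{\bar t}{\theta/2},\quad
\bar\chi=\frac{1+\bar t^2}{\bar\tau}=\frac\theta{\sin\theta},\quad
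q=1-\mu+\mu k^2 .
\]
Then $\gamma_*\bar\tau=(1-2\mu)k^2$.

\emph{Step 1: expansion.} Let $N=n+n'$ and $d=n'-n$. The identities
\eqref{eq:un} give
\[
\Delta\cT=-(1-\mu)k^2|u|^2-\mu|N|^2-q\,u\cdot N+u\cdot d+\mu_1N\cdot d .
\]
Put $M=En'+E\T n$ and $e=En'-E\T n$. We express the vectors of
Lemma~\ref{lem:U} in the frame $RE$. Then $e$ is the vector of that lemma,
and $M=M_G+2E\T o$. So the left side of \eqref{eq:diss} is at most
$\Phi+\frac58\rho\Lambda$, where $\Phi=\Delta\cT+\rho M\cdot w$.

From $N=\sC M-\sS e$ and $d=\sC e-\sS M$ we get
\begin{equation}\label{eq:Md}
M=\sC^{-1}N+\bt\times e,\qquad d=\sC^{-1}e-\bt\times N .
\end{equation}
Define a vector $\xi$ and numbers $D,x\ge0$ by
\[
\xi=N-\frac{\bt\times u}{2\mu},\qquad
D^2=k^2|u|^2-\frac{|\bt\times u|^2}{4\mu^2},\qquad x^2=|\xi|^2+D^2 .
\]
With $t=|\bt|$, we have
$4\mu^2D^2=\bar t^2|u_\parallel|^2+(\bar t^2-t^2)|u_\perp|^2$. Substituting
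\eqref{eq:Md} and completing the square in $N$ gives
\begin{equation}\label{eq:Phi}
\Phi=-\mu x^2-\gamma_*\bar\tau|u|^2
+N\cdot(\rho\sC^{-1}w-qu+\mu_1\sC^{-1}e)+e\cdot(\sC^{-1}u-\rho\,\bt\times w).
\end{equation}
Since $2n=N-d$, we have $|n|=O(x+|u|)$. It therefore suffices to prove
\eqref{eq:diss} with $x$ in place of $|n|$.

Let $z_1=\sC^{-1}w/\bar\tau-u$ and $z_2=\sC^{-1}u-\bar\chi w$. Both are
orthogonal to $\bt\times u$. Let $z_1^0,z_2^0$ be the same vectors with
$\Sigma u$ in place of $w$. The functions $\tau=t/\arctan t$ and
$\chi=(1+t^2)/\tau$ increase from $1$, and
$1/\tau=\int_0^1(1+\sigma^2t^2)^{-1}d\sigma$. For $t\le\bar t\le1$ this gives
$1-\tau/\bar\tau\le\frac12(\bar t^2-t^2)$ and
$\bar\chi-\chi\le\bar t^2-t^2$. Hence
\begin{equation}\label{eq:z0}
|z_1^0|\le\mu\bar tD,\qquad |z_2^0|\le2\mu\bar tD,\qquad u\cdot z_1^0\le0 .
\end{equation}

\emph{Step 2: the case $m/9<l<m$.} Take $\rho=q/\bar\tau$, $\mu_1=\mu$ and
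$\hat\gamma=\gamma$. Then $\rho\ge\bar\chi/2\ge\frac12$. Moreover
$e=O(\gamma|u|)$, $\Lambda=O(\gamma|u|^2)$ and $\varepsilon=O(|u|^2)$, so
\[
\Phi+\tfrac58\rho\Lambda=-\mu x^2-\gamma_*\bar\tau|u|^2+q\,\xi\cdot z_1^0
+O(\gamma+|u|)(x^2+|u|^2).
\]
By \eqref{eq:z0}, $q\,\xi\cdot z_1^0\le\mu x^2/2$. Choosing $p_*$ and then
$\gamma_0$ small proves this case.

\emph{Step 3: an identity for $l\le m/9$.} Take $\hat\gamma=\gamma_*$ and
\[
q_1=\frac q{1+2\mu k^2}\in[\tfrac12,1],\qquad
\rho=\bar\chi q_1,\qquad \mu_1=2\mu q_1 .
\]
Then $\rho+\mu_1\gamma_*=q/\bar\tau$. Substituting $e=\gamma_*w-\zeta$ in
\eqref{eq:Phi} gives
\begin{equation}\label{eq:id}
\Phi=-\mu x^2-\bar\chi\Lambda+I_1+I_2+I_3,
\end{equation}
where
\[
I_1=q\,\xi\cdot z_1,\quad
I_2=-\mu_1\xi\cdot\sC^{-1}\zeta-\zeta\cdot(z_2+q_1\bt\times z_2),\quad
I_3=\gamma_*\bar\tau\,u\cdot z_1 .
\]

\emph{Step 4: the remainders.} Now $a\le t\le\bar t\le k\le\frac13$ and
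$|u|\le2$. Consequently $1/\cos a\le\sqrt{10}/3$, $\bar\chi\le\frac{10}9$ and
$\mu\gamma_*\le k^2/8\le\frac1{72}$. Lemma~\ref{lem:w} gives
\[
|w|^2\ge\tfrac{43}{45}|u|^2,\qquad
|\varepsilon|\le\tfrac14a|u|^2\le\tfrac12\mu k|u|^2 .
\]
Put $L=\sqrt{\gamma_*\Lambda}+|o||u|$ and $N^\circ=\sC M+\sS\zeta$. By
Lemma~\ref{lem:U} and $\sC^2+\sS\sS\T=I$,
\[
|\zeta|\le\sqrt2L,\qquad |N^\circ||u|\le4.1L .
\]
Fix a plane containing the axis and $u$, and let $\xi'$ be the projection of
$\xi$ on it. The vector $Z=N^\circ-\xi=\bt\times u/(2\mu)+\gamma_*\sS w$ is
normal to this plane. Its two terms point the same way, so
$k^2|u|^2\le|Z|^2+D^2$. Also $|\xi'|\le|N^\circ|$ and
$|Z||\xi'|=|N^\circ\times\xi|\le|N^\circ||\xi|$. It follows that
$k|u||\xi'|\le|N^\circ|x$ and $k|u|\le|N^\circ|+x$. Thus
\begin{equation}\label{eq:ku}
k|u|^2|\xi'|\le4.1Lx,\qquad k|u|^2\le4.1L+2x .
\end{equation}

The vector $\sC^{-1}\varepsilon$ lies in the plane, and
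$\bar\tau\cos a\ge\sinc(\theta/2)\ge\frac{53}{54}$. So \eqref{eq:z0} and
\eqref{eq:ku} give
\[
I_1/\mu\le\tfrac13|\xi|D+\tfrac{27}{53}k|u|^2|\xi'|\le\tfrac16x^2+2.1xL .
\]
Next, $|z_2+q_1\bt\times z_2|\le|z_2|/\cos a$ and
$|\zeta|/\cos a\le\frac32L$. Therefore
\[
I_2/\mu\le3|\xi|L+\tfrac32L\big(\tfrac23D+\tfrac59k|u|^2\big)
\le\sqrt{10}\,xL+\tfrac56L(4.1L+2x).
\]
For $I_3$ use the last bound of Lemma~\ref{lem:w}, with $a^2\le4\mu^2k^2$
and $a|u_\parallel|\le2\mu D\le x$:
\[
I_3/\mu\le4\mu\gamma_*k^2|u|^2\Big(\frac x6+\frac{|u|^2}{200}\Big)
\le\frac{x(4.1L+2x)}{324}+\frac{(4.1L+2x)^2}{3600}.
\]
Adding the three estimates,
\[
(I_1+I_2+I_3)/\mu\le\tfrac15x^2+7xL+4L^2\le\tfrac9{10}x^2+\tfrac{43}2L^2 .
\]
Since $L^2\le\frac{10}9\gamma_*\Lambda+10|o|^2|u|^2$, we have
$\frac{43}2\mu L^2\le\frac13\Lambda+108|o|^2|u|^2$. Also
$\bar\chi-\frac58\rho\ge\frac38$. Hence \eqref{eq:id} yields
\[
\Phi+\tfrac58\rho\Lambda\le-\frac\mu{10}x^2-\frac\Lambda{24}+108|o|^2|u|^2 .
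\]
Finally, $\Lambda\ge(\gamma_*-\gamma_0)|w|^2\ge
\frac{43}{45}(\gamma_*-\gamma_0)|u|^2$, which completes the proof.
\end{proof}

\section{Stability and speed limit of the discrete-time pose estimator}\label{sec:5}

We say that an estimator \emph{converges almost everywhere} on an open set
$\mathcal D$ of initial errors if two conditions hold. First, the zero error
is locally exponentially stable, uniformly in the initial time. Second, its
domain of attraction contains an open subset of $\mathcal D$ of full
measure. If $\mathcal D$ is the whole error space, the convergence is
\emph{almost global}.

\subsection{Convergence below the limit}

\begin{theorem}\label{thm:stable}
Let $0<\theta<\theta_*$, take $p_*,\gamma_0$ as in Proposition~\ref{prop},
and suppose $\gamma\le\gamma_0$.
\begin{enumerate}
\item[(a)] The attitude estimator converges almost globally on
$\SO\times\bR^3$ for every motion with $|A_i|\le\theta$.
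\item[(b)] For every $\varrho>0$ there is $\eta>0$, depending only on
$k,\theta,\gamma_0,\varrho$, with the following property. Suppose
$\delta\le\eta$ and, for all $i$,
\[
|A_i|\le\theta,\qquad |b_i-\bar p|\le\varrho,\qquad |b_{i+1}-b_i|\le\eta .
\]
Then the pose estimator has a unique solution from each point of
\[
\mathcal D=\{Q\in\SO,\ \delta|y|<\eta,\ h|\omega|<2p_*,\ h|v|<2\},
\]
and it converges almost everywhere on $\mathcal D$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (b) first. Let
$\cR=\{|p|\le p_*,\ |r|\le1,\ \delta|y|\le\epsilon\}$. We will choose
$\epsilon$ small, and then $\eta\le\epsilon$ smaller. In Steps 1--3, implied
constants depend only on $k,\theta,\gamma_0,\varrho$.

\emph{Step 1: solvability.} With $\tilde f=\hat F_if_i$, the implicit step
is equivalent to
\[
(1+P\delta)\tilde f=\delta\big[2\hat R_i\T y_i+\bar a_i
+\hat F_i(Pr_i-F_i\T\bar a_i)\big],
\]
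where $\hat F_i$ depends on $\tilde f$ through
$u_i=P(p_i-g_i-\bar a_i\times\tilde f)$. For $|r_i|<2$ the right side has
Lipschitz constant $O(\delta)$ in $\tilde f\in\bR^3$. So there is a unique
solution, analytic in the state and in $(R_i,A_i,\bar a_i)$.

On $\cR$ we have $|f_i|=O(\epsilon)$. Thus $|f_i|\le k^2$ and
$|n_i|\le\gamma_0+O(\epsilon)\le k^2p_*$. Since $\beta+Pk^2=1$,
\begin{equation}\label{eq:box}
|p_{i+1}|\le p_*,\qquad |r_{i+1}|\le1,\qquad
|\Delta y_i|\le\varrho|u_i|+|s_i|=O(1).
\end{equation}

\emph{Step 2: the Lyapunov function.} Define
\begin{align*}
V_i&=2\rho\big(U(Q_i)+\delta|y_i|^2\big)+\cT(p_i,n_i)+\rho|r_i|^2
-\frac{k^2}{64}|s_i|^2,\\
\cN_i^2&=|u_i|^2+|n_i|^2+|s_i|^2+|f_i|^2 .
\end{align*}
Suppose that the states at times $i$ and $i+1$ lie in $\cR$. From the
definitions and the identity $R_io_i=\delta(\bar p-b_i)\times Q_iY_i$,
\begin{align*}
f_{i+1}&=\hat F_{i+1}\T f_i+O(\delta|\Delta Y_i|),\qquad
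g_{i+1}=F_i\T g_i+O(|u_i|),\\
o_{i+1}&=F_i\T o_i+O\big(\delta|\Delta Y_i|+\eta|f_i|+|u_i||f_i|\big).
\end{align*}
Here $|\Delta Y_i|=O(\cN_i+\cN_{i+1})$. With \eqref{eq:un}, this gives
$\cN_{i+1}=O(\cN_i)$, and then
\begin{equation}\label{eq:frozen}
f_{i+1}=\hat F_{i+1}\T f_i+O(\epsilon\cN_i),\qquad
o_{i+1}=F_i\T o_i+O(\epsilon\cN_i).
\end{equation}
By Lemma~\ref{lem:w},
$(I-\hat F_iF_i\T)\bar a_i=E_iw_i\times\bar a_i+O(|u_i|^2)$. Hence
\[
\delta\Delta|y_i|^2=o_i\cdot E_iw_i+f_i\cdot s_i+O(\epsilon\cN_i^2),\qquad
2f_i\cdot s_i=-\Delta|r_i|^2-k^2|s_i|^2 .
\]
Apply Proposition~\ref{prop} with $o=o_i$. Its vector $n'$ differs from
$n_{i+1}$ by $O(\epsilon\cN_i)$, so
\[
\Delta V_i\le-c_0(|u_i|^2+|n_i|^2)-\frac{k^2}{64}(|s_i|^2+|s_{i+1}|^2)
+O(\epsilon\cN_i^2).
\]
By \eqref{eq:un} and \eqref{eq:frozen},
$P(I+\hat F_{i+1}\T)f_i=\beta s_i-s_{i+1}+O(\epsilon\cN_i)$. The angle of
$\hat F_{i+1}$ is at most $\theta+2p_*<3$, so the matrix on the left has a
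uniformly bounded inverse. For small $\epsilon$ there is thus $c_2>0$ with
\begin{equation}\label{eq:dec}
\Delta V_i\le-c_2\cN_i^2 .
\end{equation}

\emph{Step 3: solutions remain in $\cR$.} Let
$\mathcal E=U+\delta|y|^2+|p|^2+|r|^2$. The inequality
$|f|\le\delta(2|y|+\varrho|u|+|s|)$ and \eqref{eq:un} give
\begin{equation}\label{eq:f}
|f|=O(\delta)(|y|+|p|+|r|+|g|),\qquad |f|^2=O(\delta)\mathcal E .
\end{equation}
We also have
\[
\cT\ge\tfrac14|p|^2-|n|^2,\qquad |n|^2\le4\gamma U+O(|f|^2),\qquad
|s|^2\le8|r|^2+8|f|^2 .
\]
As $\gamma\le\frac19$, the function $V_i$ is bounded above and below by
positive multiples of $\mathcal E_i$. For an initial error in $\mathcal D$,
the inequality $V_i\le V_0$ therefore implies
$\delta^2|y_i|^2=O(\delta\mathcal E_0)=O(\eta)$. For small $\eta$,
\eqref{eq:box} then places the next state in $\cR$. By induction the
solution stays in $\cR$, and \eqref{eq:dec} holds for all $i$.

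\emph{Step 4: every solution converges.} From now on, constants may also
depend on $\delta$ and $\tilde K$. By \eqref{eq:un}, \eqref{eq:f} and
$2y_i=Y_i-\Delta y_i$, the quantity $\cN_i$ is comparable to
$|g_i|+|y_i|+|p_i|+|r_i|$. Near the zero error, both $V_i$ and $\cN_i^2$ are
comparable to the squared distance from it. So \eqref{eq:dec} gives uniform
local exponential stability.

In general, $V_i$ decreases to a limit $V_\infty$ and $\cN_i\to0$. Hence
$V_\infty/(2\rho)$ is a critical value of $U$. The Morse-Bott property gives
$V_i-V_\infty=O(\cN_i^2)$ for large $i$. By \eqref{eq:dec}, $V_i-V_\infty$
and $\cN_i$ decay geometrically. Since $\|\Delta Q_i\|\le|u_i|$, the state
converges to $(Q^\dagger,0,0,0)$ for a critical point $Q^\dagger$.

\emph{Step 5: the undesired equilibria.} Fix a critical point
$Q^\dagger\ne I$ with Hessian $H$. Use coordinates $\bx=(X,y,p,r)$, where
$Q=\exp(X^\times)Q^\dagger$. Let $T_i$ be the linearization of step $i$, and
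let $\cQ_i$ be the quadratic part of $V_i$. All local bounds are uniform in
$i$, because $(R_i,A_i,\bar a_i)$ ranges over a compact set.

Let $\Pi$ be the orthogonal projection on $\{(X,0,0,0):HX=0\}$, and put
$\bx^\circ=\bx-\Pi\bx$. The linearized force and torque depend on $X$ only
through $HX$. Thus $T_i\Pi=\Pi$ and $\cQ_i(\bx)=\cQ_i(\bx^\circ)$. The
second-order terms of \eqref{eq:dec} give
$\cQ_{i+1}(T_i\bx)-\cQ_i(\bx)\le-c_3|\bx^\circ|^2$ with $c_3>0$.

For small $\sigma>0$, put $\cQ_i^\sigma(\bx)=\cQ_i(\bx)+\sigma|\Pi\bx|^2$.
Let $\bx_i$ be the difference of two solutions that stay in the closed ball
of radius $\sigma^2$. Then $\bx_{i+1}=T_i\bx_i+O(\sigma^2|\bx_i|)$. If
$\cQ_i^\sigma(\bx_i)<0$, then $|\bx_i|=O(\sigma^{-1/2}|\bx_i^\circ|)$, and
\[
\Delta\cQ_i^\sigma(\bx_i)\le-c_3|\bx_i^\circ|^2
+O\big(\sigma|\bx_i||\bx_i^\circ|+\sigma^2|\bx_i|^2\big)
\le-\tfrac{c_3}2|\bx_i^\circ|^2\le c_4\cQ_i^\sigma(\bx_i)
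\]
with $c_4>0$. This forces $\cQ_i^\sigma(\bx_i)\to-\infty$, which is
impossible. So $\cQ_i^\sigma(\bx_i)\ge0$.

Choose a unit vector $X$ with $HX=-\lambda X$, where
$0<\lambda\le\gamma\le\frac19$. At $\bx=(X,0,0,0)$, \eqref{eq:f} bounds the
linearized torque by $2\lambda$. Hence
$\cQ_i^\sigma(\bx)\le-\lambda/2+2\lambda^2<0$. The states at time $i$ whose
solutions stay in the ball form a closed set. This set meets each line
parallel to $\bx$ at most once, so it has measure zero. Finitely many such
open balls cover the undesired equilibria.

\emph{Step 6: preimages of null sets.} Linearize a step at the zero error,
where $H>0$, and denote the new state by primes. From \eqref{eq:err},
\[
n\cdot E\Sigma u+f\cdot s=HX\cdot(X'-X)+\delta(|y'|^2-|y|^2).
\]
If the new state vanishes, this becomes
$\frac\beta P(p\cdot\sC\Sigma p+|r|^2)=-X\cdot HX-\delta|y|^2$, so the old
state vanishes too. Each step is thus an analytic map on the connected set
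$\{|r|<2\}$ whose Jacobian is not identically zero. It is a local
diffeomorphism outside a null set, so preimages of null sets are null. By
Steps 4 and 5, almost every solution starting in $\mathcal D$ converges to
the zero error. The set of such initial errors is open by local stability.
This proves (b).

For (a), delete $y,r,s,f,o$ from the argument. The step is then explicit and
analytic everywhere. Since $|n_i|\le\gamma_0<k^2p_*$, every solution enters
$\{|p|\le p_*\}$ in finite time and stays there. Steps 2--6 apply from that
time on.
\end{proof}

\subsection{Instability above the limit}

By a \emph{uniform spin} through $\theta$ we mean a motion with $R_0=I$,
$b_i\equiv\bar p$, $\nu_i\equiv0$, and constant $\Omega_i$ of length
$\theta/h$.

\begin{theorem}\label{thm:unstable}
Consider a uniform spin through $\theta\in(0,\pi)$ about an eigenvector of
$K$.
\begin{enumerate}
\item[(a)] If $\theta\ge\theta_*$, the zero error is unstable and its domain
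of attraction has measure zero, for all $h,k_p,\kappa$.
\item[(b)] Let $\lambda_2=\lambda_3$, and let the axis belong to
$\lambda_1$. The conclusion of (a) holds whenever
$\gamma>\gamma_*(\theta)$. If $\gamma=\gamma_*(\theta)$, the zero error is
not exponentially stable.
\item[(c)] Let $\lambda_1>\lambda_2>\lambda_3$, let the axis belong to
$\lambda_1$, and let $\theta>\theta_*$. For small $h^2k_p$, the half-turn
about the eigenvector of $\lambda_2$ is an exponentially stable attitude
error.
\end{enumerate}
\end{theorem}

\begin{proof}
The attitude equations close, and they are autonomous in $Q_i$ and
$\tilde p_i=R_ip_i$. At a critical point with Hessian $H$, their
linearization is
\[
X'=X+E\Sigma(\tilde p+F\T\tilde p'),\qquad
\tilde p'=F(\beta\tilde p-PHX).
\]
In all three cases it splits into an axial and a normal block. The normal
block has the monic quartic characteristic polynomial
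\[
\mathcal P(z)=\det\big[(z-1)(zF\T-\beta I)+PHE\Sigma(I+zF\T)\big],
\]
with all matrices restricted to the normal plane. Put $t=\tan(\theta/2)$,
$\tau=2t/\theta$ and
\[
\mathcal Z(z)=P^{-1}(zF\T-\beta I)(I+zF\T)^{-1}(E\Sigma)^{-1}.
\]
On the axis, $\mathcal Z(1)=k^2/2$. On the normal plane, where $F$ is
multiplication by $e^{\mathrm i\theta}$, we have
$\mathcal Z(1)=(k^2-\mathrm it)(1-\mathrm it)/(2\tau)$. Its real part is
$(k^2-t^2)/(2\tau)$.

For instability it suffices to find an eigenvalue outside the unit circle.
The center-stable manifold theorem \cite[Theorem~III.7]{shub} then confines
the solutions that stay near the equilibrium to a submanifold of positive
codimension. Step 6 above holds for all $|A|<\pi$, so the domain of
attraction is null.

(a) At $Q=I$ we have $\mathcal P(1)\neq0$. If $z_1,\dots,z_4$ are the roots,
then
\[
\sum_j\frac1{1-z_j}=\frac{\mathcal P'(1)}{\mathcal P(1)}
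=1+\frac{k^2-t^2}{2\tau}\tr(H_\perp^{-1})\le1 .
\]
If all roots lay in the closed unit disc, each summand would have real part
at least $\frac12$. So some root lies outside it.

(b) Now $H=\gamma I$ on the normal plane, and $\mathcal P$ is a product of
two conjugate quadratics. In the one with $F=e^{\mathrm i\theta}$,
substitute $ze^{-\mathrm i\theta}=(1+s)/(1-s)$. It becomes
\[
(s+\mathrm it)(s+k^2)+\gamma\tau(1-s)=0 .
\]
The roots $s_1,s_2$ differ from $1$ and satisfy
\[
\re(s_1+s_2)=\gamma\tau-k^2,\qquad
\re s_1\,\re s_2\,|s_1+\bar s_2|^2
=\gamma\tau\big[(k^2-\gamma\tau)^2-k^2t^2\big].
\]
The inequality $\gamma>\gamma_*(\theta)$ means $k^2-\gamma\tau<kt$. Then
either the first expression is positive or the second is negative. In both
cases a root has positive real part, which gives $|z|>1$. At equality, a
root is purely imaginary and $|z|=1$.

(c) In the eigenbasis, the half-turn is $Q^\dagger=\diag(1,-1,1)\cdot(-I)$,
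and
\[
H=\diag(\lambda_2-\lambda_3,\ -\lambda_1-\lambda_3,\ \lambda_2-\lambda_1).
\]
On each block, $H$ and the symmetric part of $\mathcal Z(1)$ are definite
with the same sign. As $h^2k_p\to0$, each eigenvalue either tends to $1$ or
has modulus tending to $\beta<1$. For an eigenvalue $z$ near $1$, there is a
complex vector $X\ne0$ in one block with $((z-1)\mathcal Z(z)+H)X=0$. Thus
\[
1-z=\frac{X^*HX}{X^*\mathcal Z(z)X}.
\]
This number is nonzero and tends to zero, and its argument stays in a
compact subset of $(-\pi/2,\pi/2)$. Hence $|z|<1$.
\end{proof}

\subsection{The speed limit}

Fix $m,l,k_p,\kappa,K$ and bounds on $|b_i-\bar p|$ and $|\nu_i|$. Let
$\Omega_{\max}(h)$ be the supremum of the rates $\bar\Omega$ such that the
zero pose error is locally exponentially stable for all motions with these
bounds and $|\Omega_i|\le\bar\Omega$. It is zero if there is no such rate.
The two preceding theorems combine to answer our question.

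\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every $h$ we have $h\,\Omega_{\max}(h)\le\theta_*$, and
\[
\lim_{h\to0}h\,\Omega_{\max}(h)=\theta_*=\arccos\frac{m-l}{m+l}.
\]
Given $\theta<\theta_*$ and a bounded open set of errors in
$\SE\times\bR^6$, for all small $h$ the pose estimator converges almost
everywhere on that set under every such motion with $h|\Omega_i|\le\theta$.
\item[(b)] Let $l\le m/9$ and $0<\theta<\pi$. If \eqref{eq:intro} holds, the
attitude estimator converges almost globally for every motion with
$|A_i|\le\theta$. If $\lambda_2=\lambda_3$, the converse holds as well.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) is Theorem~\ref{thm:unstable}(a). As $h\to0$, we have
$\gamma,\delta=O(h^2)$ and $|\Delta b_i|=O(h)$. So
Theorem~\ref{thm:stable}(b) applies for each fixed $\theta<\theta_*$, and its
domain $\mathcal D$ eventually contains any bounded set. Part (b) follows
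from Theorem~\ref{thm:stable}(a) with $\gamma_0=\gamma$, and from
Theorem~\ref{thm:unstable}(b).
\end{proof}

\section{Numerical Example}\label{sec:6}

The simulations in \cite{source} use $m=1.5$, $l=0.1$, $k_p=150$ and
$h=0.01$~s. Here $l/m=1/15$, so Theorem~\ref{thm:main}(b) applies. The
critical angle is $\arccos(7/8)\approx0.505$~rad. This corresponds to
$50.5$~rad/s, whereas the aliasing rate $\pi/h$ is $314$~rad/s. Evaluating
\eqref{eq:intro} gives the following thresholds for the attitude estimator.
\begin{center}
\begin{tabular}{l|cccccc}
bound on $|\Omega_i|$ (rad/s)&$\to0$&10&20&30&40&50\\\hline
threshold for $\lambda_K$&26.7&21.5&16.2&11.0&5.65&0.29
\end{tabular}
\end{center}
The vehicle simulated in \cite{source} turns at about $0.23$~rad/s, far
below the critical rate.

To keep the continuous-time damping fixed as $h\to0$, one takes $l=l_0h$.
Then $\gamma/k^2=O(h)$. By Theorems~\ref{thm:unstable}(a) and
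\ref{thm:main}(b), the largest admissible rate for the attitude estimator is
asymptotic to $2\sqrt{l_0/(mh)}$, for every $K$. In this regime, doubling
the admissible rate of turn requires four times the sampling rate.

\section{Conclusions}\label{sec:7}

The discrete-time variational pose estimator has a speed limit of
$\arccos\frac{m-l}{m+l}$ radians per sample. Its convergence has been proved
below this limit for the exact implicit equations, and shown to fail at and
above it. For light damping, an axisymmetric uniform spin gives the exact
gain threshold of the attitude estimator over all motions and almost all
initial errors.

The loss of energy dissipation comes from placing the measured rotation and
the correction in one exponential. If they are applied in succession, as in
\cite{barrau}, then $\hat F_i=\exp(-u_i^\times)F_i$. Lemma~\ref{lem:U} and
\eqref{eq:un} then give
$\Delta(2U+|p_i|^2)\le-(k^2-\gamma)|u_i|^2$ for the attitude estimator under
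every motion.

Some questions remain open. The exact gain boundary has not been determined
for $l>m/9$, or for a fixed $K$ with $\lambda_2>\lambda_3$. For the coupled
pose estimator, the constant $\eta$ has not been evaluated, and nothing is
claimed at a fixed step size about initial errors outside $\mathcal D$.

\end{document}
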